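# Adaptive Bandits with Cyclic Opponents: What replaces the number of classes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maillard and Munos showed that, against an opponent whose rewards depend on the history through C classes, one can achieve regret $\tilde O(\sqrt{TAC})$ with A actions. This is tight for the worst model with C classes. We ask what the regret is for a *given* model whose classes are selected by the player's own actions. We answer for opponents who remember the actions of the current cycle of d rounds.

When the remembered sequences form a tree, a recursively defined index of that tree determines the minimax regret up to logarithmic factors. For the pool of *all* cyclic models, we determine the minimax regret up to universal constants. It is $\Theta(A\,d^{3/2}\sqrt T)$ when $d\ge 2\log_2\log_2A$, and $\Theta(A^{1-2^{-d}}\sqrt T)$ for fixed d, although there may be more than $A^{d-1}$ classes. The algorithm is tractable and does not need to know the model. Against arbitrary opponents, the regret remains exponential in d.

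## 1 Introduction

Many treatments are given in cycles: d doses, followed by a rest that clears their effect. Within a cycle, the response to a drug may depend in any way on the earlier doses. The adaptive bandits of Maillard and Munos [11] describe this situation. A model Φ groups histories into C classes, the reward distributions depend on the current class, and the Φ-regret compares each action with the best action of that class. Running one bandit algorithm per class gives regret $\tilde O(\sqrt{TAC})$.

The matching lower bound in [11] is a supremum over Φ. It relies on a model whose classes the player is forced to visit evenly. In a treatment cycle, however, the player decides which classes are visited. It has to explore, but each experiment takes it to new classes, where it has to explore again. How much does this cascade cost?

**Motivating example** Let the class be the sequence of actions played in the current cycle, and let $T=nd$, with n a multiple of $A^d$. Suppose that all actions pay 1 in the first $d-1$ rounds of a cycle. The algorithm Φ-UCB of [11] then spreads its cycles evenly over the $A^{d-1}$ classes of the last round. The usual lower bound, applied in each of them, gives regret $\Omega(\sqrt{A^dn})$.

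A rough calculation for $d=2$ suggests that this is wasteful. Trying each first action y times costs about $A\sqrt{Ay}$ in the second rounds. Settling on the apparently best one then costs about $n/\sqrt y$. The balance is $A^{3/4}\sqrt n$ instead of $A\sqrt n$. We will show that $3/4$ is the correct exponent.

**History-dependent rewards in the literature** Regret measured along the player's own trajectory also appears in discounted reinforcement learning, where the worst-case rate is again the square root of the number of states [8]. Periodic rewards force this dependence [13]. Policy regret [1, 10, 12] and tree search [5] compare the player with other trajectories. For an unrestricted cycle, that requires searching among $A^d$ sequences, and our results do not concern that benchmark.

The closest ideas we know are the trade-off between cumulative and simple regret [4], the price of favouring one arm [9], and the use of lazy play to reduce swap regret [6, 14]. Doubly exponential sequences of exponents also occur in batched bandits [15]. To our knowledge, the best published guarantees for the models studied here are those obtained class by class.

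**Our contribution** Section 2 introduces an index G of a tree and shows that $A+G^2/d$ replaces AC, up to logarithmic factors, for every tree model. Section 3 treats the pool of all cyclic models, for which both C and $\log|\Theta|$ are exponential in d. We give an algorithm using $O(A)$ amortized operations per round, and a lower bound that matches its regret in A, d and T simultaneously. We also show that the stochastic and adversarial Φ-regrets, which have the same worst-case rate in [11], differ exponentially on a fixed model. The proofs are in Appendix A.

## 2 Definitions and results for a single model

### 2.1 Cyclic models

The action set $\mathcal A$ has size $A\ge2$. The game consists of n cycles of d rounds, so $T=nd$. The player observes only the reward of the action it plays. For a history h, let $w(h)\in\mathcal A^{<d}$ be the word of actions played so far in the current cycle.

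**Definition 1** *A model Φ is cyclic if $\Phi(h)$ is a function of $w(h)$. Given a nonempty prefix-closed set $\mathcal T\subseteq\mathcal A^{<d}$, the tree model $\Phi_{\mathcal T}$ maps h to $w(h)$ if $w(h)\in\mathcal T$, and to one extra class ⊥ otherwise.*

A Φ-constrained opponent fixes a distribution on $[0,1]$ for each class and action. Each reward is drawn afresh from the corresponding distribution. Write $\mu(u,a)$ for the mean of action a after the word u, and call $\max_b\mu(u,b)-\mu(u,a)$ its *gap*. The stochastic Φ-regret of [11] is the expected sum of the gaps:

$$R_T^\Phi=\mathbb E\sum_{t=1}^T\Big(\max_b\mu(w(h_{<t}),b)-\mu(w(h_{<t}),a_t)\Big).$$

The *leaves* of $\mathcal T$ are the words $ua\notin\mathcal T$ with $u\in\mathcal T$. Let $m(v)$ be the number of leaves with prefix v, and let $m\le A|\mathcal T|$ be their total number. The letters c and c′ denote positive universal constants.

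**Definition 2** *The index is $G(v)=1$ at a leaf and, for $v\in\mathcal T$,*

$$G(v)^2=\max_{a\in\mathcal A}\Big(G(va)^2+\sum_{b\ne a}G(vb)\Big).$$

*We write $G(\mathcal T)$ for its value at the root.*

If the terms of the sum were squared, the recursion would count leaves. Hence $G(v)^2\le m(v)$. The saving arises because a branch that is only being tested receives fewer visits than the branch that is followed.

### 2.2 Upper bound

The *spine* of $v\in\mathcal T$ consists of the words u with prefix v and $m(u)>m(v)/2$. It is a path starting at v, similar to the heavy paths of [16]. An *exit* is a pair $e=(u,a)$ with u on the spine and $v_e=ua$ off it. Put

$$s(v)=\lfloor\log_2m(v)\rfloor,\qquad L=\log(2T),\qquad \varepsilon_i=\sqrt{L2^{-i}}.$$

The algorithm of Figure 1 runs successive elimination [7] along the spine and takes the first exit that it cannot reject. All rounds in class ⊥ are played by one copy of MOSS [2] with horizon T. We use the following guarantee from [2]: *with horizon N and rewards in $[0,1]$, the expected sum of the gaps of MOSS is at most $49\sqrt{AN}$.*

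> **Spine**$(v,n)$ plays n cycles that begin with v. It is halted, together with its subcalls, once they have been played. If v is a leaf, MOSS completes the cycles. Otherwise:
>
> 1. Make all actions on the spine of v active, with no stage completed.
> 2. Let $j\ge0$ be the largest integer with $2^j\le n/(13s(v)G(v))^2$, or $j=0$ if there is none.
> 3. Set $e=\mathrm{Find}(v,j)$ and call $\mathrm{Spine}(v_e,n)$.
>
> **Find**$(u,j)$:
>
> 1. While u has at least two active actions and has completed $i-1<j$ stages, perform stage i:
>    - For each active a, set $e=(u,a)$ if this is an exit, and $e=\mathrm{Find}(ua,i-1)$ otherwise. Run the *batch* $\mathrm{Spine}(v_e,2^i)$. Let $\hat\mu(a)$ be the average reward of $(u,a)$ in this batch.
>    - Then deactivate every a with $\hat\mu(a)<\max_b\hat\mu(b)-2\varepsilon_i$.
> 2. Return an active exit at u if there is one. Otherwise return $\mathrm{Find}(u',j)$, where u′ follows u on the spine.

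Figure 1: The Spine algorithm.

**Theorem 1** *For every tree $\mathcal T$ and every $\Phi_{\mathcal T}$-constrained opponent, Spine, called at the root, satisfies*

$$R_T^{\Phi_{\mathcal T}}\le49\sqrt{AT}+169(\log_2m)^2\,G(\mathcal T)\sqrt{\frac{T\log(2T)}d}+1.$$

### 2.3 Lower bound

The same index gives a lower bound for each individual tree.

**Theorem 2** *For every tree $\mathcal T$, every $n\ge m^{\log_2m}$ and every player, some $\Phi_{\mathcal T}$-constrained opponent with Bernoulli rewards forces*

$$R_T^{\Phi_{\mathcal T}}\ge c\Big(\sqrt{AT}+G(\mathcal T)\sqrt{T/d}\Big).$$

## 3 Playing against the pool of all cyclic models

Let Θ contain all cyclic models with cycle length d. The opponent is constrained by an unknown member of Θ, and $R_T^\Theta$ denotes the regret for that member. Every such opponent is also constrained by the finest model $\Phi=w$, with the same regret. It therefore suffices to play well on the complete tree.

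Define $F_0=0$ and $F_k=F_{k-1}+168\sqrt{A(1+F_{k-1})}$. The algorithm is given in Figure 2. Its recommendation rule in step 2 comes from [4].

> **Nested-MOSS**$(v,n)$ plays n cycles that begin with v. If $k=d-|v|$ is zero, there is nothing to choose. Otherwise let $N=\lfloor n/(2+2F_{k-1})\rfloor$.
>
> 1. Simulate N steps of a fresh copy of MOSS on the actions at v, answering its requests from one queue of rewards per action. When it requests a and finds the queue empty for the i-th time, call Nested-MOSS$(va,2^{i-1})$ and enqueue the rewards obtained for $(v,a)$.
> 2. Let $\hat a$ be the action of a uniformly chosen request, or any action if $N=0$.
> 3. Play all remaining cycles by one call of Nested-MOSS at $v\hat a$.

Figure 2: The Nested-MOSS algorithm.

There are at most T requests and T calls in the whole game, so the algorithm uses $O(AT)$ arithmetic operations. Let

$$\lambda=\lfloor\log_2\log_2A\rfloor,\qquad \Gamma(A,d)=A^{1-2^{-d}}\max(1,d-\lambda)^2 .$$

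**Theorem 3** *For all A, d and n, Nested-MOSS satisfies*

$$R_T^\Theta\le c'\,\Gamma(A,d)\sqrt{T/d}.$$

*Conversely, there is $n_0=\exp(O(\log^2(Ad)))$ such that, for all $n\ge n_0$ and every player, some w-constrained opponent with Bernoulli rewards forces*

$$R_T^\Theta\ge c\,\Gamma(A,d)\sqrt{T/d}.$$

For $d\ge2\lambda$ the rate is $Ad^{3/2}\sqrt T$. An opponent who only knows the position in the cycle already forces $\sqrt{AdT}$. Remembering every action of the cycle gains it a further factor of just $d\sqrt A$.

For an arbitrary opponent, [11] defines the adversarial Φ-regret

$$\tilde R_T^\Phi=\sup_g\mathbb E\sum_{t=1}^T\big[r_t(g(\Phi(h_{<t})))-r_t(a_t)\big],$$

where g ranges over maps from classes to actions. Such an opponent can drive the player out of the classes it has learned.

**Theorem 4** *Let $M=((A+1)/2)^{d-1}$ and $n\ge AM$. For every player, some adaptive opponent forces $\tilde R_T^{\,w}\ge c\sqrt{AMT/d}$.*

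## 4 Examples

Take $A=2$. A 0-fold comb is a leaf. An r-fold comb is a path of q vertices followed by a leaf, with an $(r-1)$-fold comb attached to each of the q vertices. It fits in a cycle of length $d=rq$. Unrolling Definition 2 along the path gives

$$qG_{r-1}\le G_r^2\le qG_{r-1}+G_{r-1}^2+G_r .$$

Thus $G_r=\Theta(q^{1-2^{-r}})$ for fixed r. The table compares the coefficients of $\sqrt T$.

| Model | Order of $\sqrt{AC}$ | Minimax order |
|---|---|---|
| r-fold comb, $A=2$, fixed $r\ge1$ | $d^{r/2}$ | $d^{1/2-2^{-r}}$, up to logarithms |
| Complete tree, $A=2$ | $2^{d/2}$ | $d^{3/2}$ |
| Complete tree, $d=2$ | $A$ | $A^{3/4}$ |
| Complete tree, $d=3$ | $A^{3/2}$ | $A^{7/8}$ |

For the complete binary tree, $G_d^2=G_{d-1}^2+G_{d-1}$, so $G_d=\Theta(d)$. Theorem 3 gives regret $\Theta(d^2\sqrt n)$. At least one factor $\log m$ in Theorem 1 is therefore necessary.

## Future work

We have not determined the exact logarithmic factor for every tree. Theorem 3 bounds the regret of every cyclic model, but we have no matching index for a given model in which different sequences merge into one class. Models without cycles, and models that depend on past rewards, are not covered.

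## A Technical proofs

The *regret below v* is the sum of the gaps incurred at words of $\mathcal T$ with prefix v, including v itself.

### A.1 Proof of Theorem 1

Gaps are nonnegative, so the class ⊥ contributes at most $49\sqrt{AT}$, however many times it is visited.

Each estimate $\hat\mu$ averages a prescribed number of fresh rewards, and at most one estimate begins in each round. By Hoeffding's inequality, with probability at least $1-2Te^{-2L}\ge1-1/T$, every completed estimate of stage i is accurate to within $\varepsilon_i$, for all i. The complementary event contributes at most 1.

On the good event, optimal actions stay active. An action that survives stage i has gap at most $4\varepsilon_i$, and this bound is trivial for $i=0$. We show by induction that a call $\mathrm{Spine}(v,n)$, even if halted early, has regret below v at most

$$169\,s(v)^2G(v)\sqrt{Ln}.\tag{1}$$

This is clear at a leaf. Fix a call at $v\in\mathcal T$, and write $s=s(v)\ge1$ and $G=G(v)$. Every exit satisfies $s(v_e)\le s-1$ and $G(v_e)\le G$. Applying Definition 2 along the spine gives $\sum_eG(v_e)\le G^2$.

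**Step 1. Gaps on the spine.** $\mathrm{Find}(u,j)$ passes over a vertex only when the spine action is its sole active action, and hence optimal. The gaps from u through the returned exit therefore sum to at most $4\varepsilon_j$.

Consider a batch of stage i at u. Each spine vertex above u either has only its spine action active, or has a stage in progress. The indices of these stages exceed i and strictly decrease down the spine. So, in each cycle of the batch, the gaps at spine vertices sum to at most

$$\sum_{i'>i}4\varepsilon_{i'-1}+4\varepsilon_{i-1}+4\varepsilon_{i-1}\le25\varepsilon_i .$$

The three terms account for the vertices above u, for u, and for the vertices below u.

**Step 2. Each exit carries at most two batches of stage i.** At most one such batch estimates the exit e itself. Suppose two others estimate the spine actions at u and u′, with u above u′.

The call of Find that supplied e to u passed over u′. At that point u′ had one active action, so its stage i had already taken place. During that stage, u had at least two active actions and had not completed its own stage i. By Step 1, u then had a stage of index greater than i in progress, which is a contradiction.

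**Step 3. Summation.** If $j=0$ there are no batches. Otherwise, by induction, the batches cost at most

$$\sum_e\sum_{i=1}^j2\big(25+169(s-1)^2G(v_e)\big)\sqrt{L2^i}\le7\cdot169\,s^2G^2\sqrt{L2^j}\le91\,sG\sqrt{Ln}.$$

In both cases $2^{j+1}>n/(13sG)^2$. The remaining cycles therefore cost at most $4\varepsilon_jn\le78\,sG\sqrt{Ln}$ on the spine, and at most $169(s-1)^2G\sqrt{Ln}$ below the chosen exit. Since $s+(s-1)^2\le s^2$, this proves (1). □

### A.2 The upper bound of Theorem 3

We show by induction on $k=d-|v|$ that a call with n cycles has expected regret below v at most $F_k\sqrt n$, conditionally on the past. The case $k=0$ is trivial. Put $B=1+F_{k-1}$.

If $N=0$, the regret at v is at most $n\le\sqrt{2Bn}$. The subcall adds at most $F_{k-1}\sqrt n$, and the claim follows.

Otherwise $n/(4B)\le N\le n/(2B)$. The simulated MOSS reads an i.i.d. sequence for each action, so its guarantee applies. If it requests a exactly $N_a$ times, the batches for a have sizes $1,2,4,\dots$, each at most $N_a$. These sizes sum to at most $2N_a$, so step 1 fits within n cycles. Their square roots sum to at most $3.5\sqrt{N_a}$.

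Since $\sum_a\sqrt{N_a}\le\sqrt{AN}$, step 1 has expected cost at most

$$98\sqrt{AN}+3.5F_{k-1}\sqrt{AN}\le98B\sqrt{AN}\le70\sqrt{ABn}.$$

The expected gap of $\hat a$ is at most $49\sqrt{A/N}$. Step 3 thus costs at most $98\sqrt{ABn}+F_{k-1}\sqrt n$, which completes the induction.

To solve the recursion, put $\phi_k=(1+F_k)/(168^2A)$. Then $\phi_0\le1/A$ and $\phi_k=\phi_{k-1}+\sqrt{\phi_{k-1}}$.

For $k\le\lambda$ we have $\phi_k\le4A^{-2^{-k}}$. Indeed, this bound at $k-1$ gives $\phi_{k-1}\le1$, and hence $\phi_k\le2\sqrt{\phi_{k-1}}$.

For $d>\lambda$, the inequality $\sqrt{\phi_k}\le\sqrt{\phi_{k-1}}+1/2$ gives $\sqrt{\phi_d}\le2+(d-\lambda)/2$, while $A^{-2^{-d}}\ge1/2$. In both cases $F_d\le c'\Gamma(A,d)$. □

### A.3 The stopping game

A player may abandon a subtree because of what it has seen there. The lower bounds must therefore allow optional stopping.

In the *stopping game at v with budget x*, a randomized agent makes $N\le x$ passes from v to a leaf and chooses adaptively when to stop. Playing a at u reveals a sample of $\mathcal N(\mu(u,a),1)$. Let ρ be the sum of the gaps it incurs.

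**Definition 3** *The vertex v is $(\gamma,x)$-hard if there is a prior on the means below v under which every agent has $\mathbb E\rho\ge\gamma x^{-1/2}\,\mathbb EN$.*

Suppose that, in a larger game, the means below z are drawn from a $(\gamma,y)$-hard prior, independently of all other parameters. The first y passes through z define an agent, since the rest of the game can be simulated. If $N_z$ counts the passes through z, then

$$\mathbb E[\text{regret below }z]\ge\gamma y^{-1/2}\,\mathbb E\min(N_z,y).\tag{2}$$

This also holds conditionally on the other parameters.

To obtain Bernoulli rewards, replace each sample X by $\mathbb I_{X>0}$. The standard normal density exceeds $1/20$ on $[-2,2]$. When the means lie in that interval, this *thresholding* divides the gaps by at most 20.

We need a change of measure whose error is quadratic in the information gathered.

**Lemma 1** *Let $P_0$ and $P_1$ be the laws of a game of bounded length, played by the same agent. Suppose that, given the past, the t-th observation is Gaussian with the same variance under both laws, and that its two means differ by $\delta_t$ standard deviations. Let $U=\min(1,48\sum_t\delta_t^2)^2$. For every function $Y\in[0,1]$ of the play and $i\in\{0,1\}$,*

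$$\mathbb E_iY\le2\,\mathbb E_{1-i}Y+4\,\mathbb E_0U.$$

*Proof:* Include the agent's randomness in the initial σ-field, so that $I_t=\sum_{t'\le t}\delta_{t'}^2$ is predictable. The last time σ at which $I_\sigma\le1/48$ is then a stopping time. If σ precedes the end of the game, then $U=1$. Thus U is determined at time σ, and $I_\sigma^2\le U/48^2$.

Under either law, the log-likelihood ratio has the form $S_t\pm I_t/2$, where S has conditionally centred Gaussian increments of variance $\delta_t^2$. The process $S^4-6S^2I+3I^2$ is a martingale. Hence $\mathbb E_iS_\sigma^4\le6\mathbb E_i[S_\sigma^2I_\sigma]$, and Cauchy–Schwarz gives $\mathbb E_iS_\sigma^4\le36\,\mathbb E_iI_\sigma^2$.

The likelihood ratio at σ lies in $[1/2,2]$ unless $|S_\sigma|>1/2$. By Markov's inequality, the latter event has probability at most $\mathbb E_iU/4$. So every $Y'\in[0,1]$ determined at time σ satisfies

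$$\mathbb E_iY'\le2\mathbb E_{1-i}Y'+\mathbb E_iU/4 .$$

Taking $Y'=U$ gives $\mathbb E_1U\le\frac83\mathbb E_0U$. Finally, let $Y'=Y$ when σ is the end of the game and $Y'=0$ otherwise, and use $Y\le Y'+U$. □

**Lemma 2** *Let each of finitely many pairs $(P_0,P_e)$ be as in Lemma 1, with variable $U_e$. Let π be a probability vector, let $\mathbb E$ refer to the mixture $\frac12P_0+\frac12\sum_e\pi_eP_e$, and put $\bar U=\sum_e\pi_e\mathbb E_0U_e$. Consider counts with $\sum_eN_e\le N\le x$, and a loss $\rho\ge0$ with $\rho\ge\Delta(N-N_e)$ under $P_e$. Assume either that all $\pi_e\le1/2$, or that $\rho\ge\Delta\sum_eN_e$ under $P_0$. Then*

$$\mathbb EN\le12\,\mathbb E\rho/\Delta+14x\bar U .$$

*Proof:* Apply Lemma 1 to $(N-N_e)/x$ and average over e:

$$\mathbb E_0N\le\sum_e\pi_e\mathbb E_0N_e+\frac2\Delta\sum_e\pi_e\mathbb E_e\rho+4x\bar U.$$

The first sum is at most $\mathbb E_0N/2$ under the first assumption, and at most $\mathbb E_0\rho/\Delta$ under the second. Either way, $\mathbb E_0N\le8\mathbb E\rho/\Delta+8x\bar U$. Lemma 1 applied to $N/x$ gives $\mathbb EN\le\frac32\mathbb E_0N+2x\bar U$, and the result follows. □

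### A.4 Proof of Theorem 2

**Lemma 3** *Let $c_*=10^{-6}$. Every $v\in\mathcal T$ is $(c_*G(v),x)$-hard for all integers $x\ge m(v)^{\log_2m(v)}$, with means in $[-1/2,1/2]$. If all children of v are leaves, $x\ge A$ suffices.*

*Proof:* We use induction on $m(v)$. As in [3], the prior hides one good action. Here, testing a candidate also incurs regret in the subtree behind it.

**Step 1. Weights.** Follow maximizers in Definition 2 from v to a leaf. Let e range over the pairs $(u,a)$ that leave this path, and put $v_e=ua$. Then $G(v)^2=1+\sum_eG(v_e)$.

Call e *small* if $v_e\in\mathcal T$ and $m(v_e)\le m(v)/2$. Let $W_e=G(v_e)$ for small e and $W_e=1$ otherwise, and put $W=\sum_eW_e$. At most one $v_e$ has more than $m(v)/2$ leaves, and $G(v)\ge\sqrt2$. Therefore

$$G(v)^2/4\le G(v)^2-G(v)\le W\le m(v).$$

Set $y=\lceil x/(c_*W)\rceil$ and $\Delta=(192y)^{-1/2}$. Then $y\le2x/(c_*W)$. Also $y\ge x/m(v)$, so the induction hypothesis applies with budget y behind every small e.

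**Step 2. The prior.** Below each small e, draw the means independently from its hard prior. Below the other e, set them to 0.

Under $P_0$, actions on the path have mean 0 and actions leaving it have mean $-\Delta$. Under $P_e$, the mean of e is changed to $+\Delta$. Mix these laws as in Lemma 2, with $\pi_e=W_e/W$.

Let $N_e$ count the passes through e. Under $P_e$, every pass that avoids e costs at least Δ. Under $P_0$, every pass that leaves the path costs at least Δ. So Lemma 2 applies, conditionally on the means in the side subtrees, with $U_e=\min(1,N_e/y)^2$. We then average over those means.

**Step 3. The cost of information.** Use (2) for small e, and the gap $\Delta\ge c_*y^{-1/2}$ for the others. This gives

$$2\mathbb E\rho\ge\mathbb E_0\rho\ge\sum_ec_*W_e\,y^{-1/2}\,\mathbb E_0\min(N_e,y)\ge c_*W\sqrt y\,\bar U .$$

By Lemma 2,

$$\mathbb EN\le\Big(12\sqrt{192y}+\frac{28x}{c_*W\sqrt y}\Big)\mathbb E\rho\le264\sqrt{\frac{x}{c_*W}}\;\mathbb E\rho .$$

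Finally, $\sqrt{c_*W}/264\ge\sqrt{c_*}\,G(v)/528\ge c_*G(v)$. □

Apply Lemma 3 at the root with $N=x=n$, and threshold the rewards. Some opponent in the support of the prior forces regret $c_*G(\mathcal T)\sqrt n/20$. An opponent who ignores the class can force $\sqrt{AT}/20$, by the standard Bernoulli lower bound for $T\ge A$ [3]. The larger of these two bounds proves Theorem 2. □

### A.5 The lower bound of Theorem 3

Lemma 3 hides one good action along a path. We now hide one independently at each vertex. We also add an unknown common offset to the means at each vertex, so that playing a single action reveals almost nothing about which action is best. Fix $\tau\ge1$, the inverse variance of these offsets.

**Lemma 4** *Let $x\ge\max(A\gamma,\,56\tau A\gamma^2)$ and $y=\lceil x/(A\gamma)\rceil$. If all $A^\ell$ descendants of v at distance ℓ are $(\gamma,y)$-hard, then v is $(\ell\sqrt{A\gamma}/700,\,x)$-hard.*

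*Proof:* **Step 1. The prior.** Let z range over these descendants, and give them independent hard priors. Let u range over the descendants at distances $0,\dots,\ell-1$. Put $\Delta=(48y)^{-1/2}$ and

$$\mu(u,a)=\beta_u+\Delta\,\mathbb I_{a=b_u}.$$

Here $\beta_u\sim\mathcal N(0,1/\tau)$, and $b_u$ is "none" with probability $1/2$ and uniform on $\mathcal A$ otherwise. All these variables are independent.

**Step 2. Information at one vertex.** Fix u and condition on the parameters of all other vertices. Let $P_0$ and $P_a$ correspond to $b_u=\text{none}$ and $b_u=a$, with $\beta_u$ integrated out.

For a fixed sequence of $N_u$ actions at u, the observations have covariance $\Sigma=\mathrm{Id}+\mathbf{11}^\top/\tau$, whose inverse is $\mathrm{Id}-\mathbf{11}^\top/(\tau+N_u)$. Under $P_a$, their mean is shifted by Δ times the indicator vector of a.

The $\delta_t$ of Lemma 1 are the coordinates of this shift after sequential (Cholesky) whitening, and they depend only on the actions. Hence, also for adaptive play,

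$$\sum_t\delta_t^2=\Delta^2\Big(N_{ua}-\frac{N_{ua}^2}{\tau+N_u}\Big)\le\Delta^2\min(N_{ua},\,\tau+N_u-N_{ua}).$$

Let $f(t)=1-e^{-t/y}$, so that $f(t)\le\min(1,t/y)\le2f(t)$. Using each term of the minimum for one factor of the square in $U_a$, we obtain

$$U_a\le4f(N_{ua})f(N_u-N_{ua})+\tau N_{ua}/y^2 .$$

**Step 3. Information requires spreading the visits.** Define $X_u=\sum_af(N_{ua})-f(N_u)$. For fixed counts, let K be a sum of independent Bernoulli variables with parameters $f(N_{ua})$. Then $P(K\ge1)=f(N_u)$, and so

$$X_u=E(K-1)_+\ge\tfrac12E[K\,\mathbb I_{K\ge2}]=\tfrac12\sum_af(N_{ua})f(N_u-N_{ua}).$$

It follows that $\sum_aU_a\le8X_u+\tau N_u/y^2$.

Apply Lemma 2 with uniform π to the regret $\rho_u$ incurred at u. Since $P_0$ has prior weight $1/2$, averaging over the other parameters gives

$$\mathbb EN_u\le\frac{12\,\mathbb E\rho_u}\Delta+\frac{28x}A\,\mathbb E\Big[8X_u+\frac{\tau N_u}{y^2}\Big].\tag{3}$$

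The assumption on x ensures that $28x\tau/(Ay^2)\le1/2$.

**Step 4. Summation over the vertices.** We have $\sum_uN_u=\ell N$, whereas the $X_u$ telescope:

$$\sum_uX_u=\sum_zf(N_z)-f(N)\le\frac1y\sum_z\min(N_z,y).$$

By (2), the right side has expectation at most $\mathbb E\rho/(\gamma\sqrt y)$. Summing (3) and using $x/(A\gamma)\le y\le2x/(A\gamma)$, we get

$$\frac\ell2\,\mathbb EN\le\Big(12\sqrt{48y}+\frac{224x}{A\gamma\sqrt y}\Big)\mathbb E\rho\le342\sqrt{\frac x{A\gamma}}\;\mathbb E\rho .\qquad\square$$

We now iterate Lemma 4 on complete trees, and check the budgets afterwards.

By Lemma 3, height 1 has hardness $c_*\sqrt A$. Since $\sqrt{c_*}/700\ge c_*$, steps with $\ell=1$ give hardness $c_*A^{1-2^{-k}}$ at height k. This settles $d\le\lambda$.

At height $\lambda+1$, the hardness is at least $10^{-7}A$. If height $\lambda+2^i$ has hardness $10^{-7}A4^i$, a step with $\ell=2^i$ gives hardness $10^{-7}A4^{i+1}$ at height $\lambda+2^{i+1}$. For $d>\lambda$, take the largest i with $\lambda+2^i\le d$, and set the means at the unused last levels to 0. In all cases the root has hardness at least $c\,\Gamma(A,d)$.

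The construction uses at most $\lambda+\log_2d$ steps, each with $\gamma\le Ad^2$. Starting from budget n at the root, each step divides the budget by at most $(Ad)^2$. All conditions on the budgets therefore hold if

$$n\ge56\,\tau\,(Ad)^{2(\lambda+\log_2d)+4}.$$

Take $\tau=2\log(2A^dT)$. The condition then holds for all $n\ge n_0$, with $n_0=\exp(O(\log^2(Ad)))$.

The probability that some $|\beta_u|$ exceeds 1 is at most $2A^de^{-\tau/2}=1/T$. All gaps are at most 1, so this event contributes at most 1 to the expected regret. Some instance with means in $[-2,2]$ thus forces regret at least $c\,\Gamma(A,d)\sqrt n-1$. Thresholding, and adjusting the constants in c and $n_0$, completes the proof. □

### A.6 Proof of Theorem 4

**Step 1. The opponent.** Let $y=\lceil2n/M\rceil$, so that $A\le y\le3n/M$. At each word z of length $d-1$, draw the means independently from the height-one prior of Lemma 3 with budget y, and threshold the rewards. Let $g(z)$ be the best action at z. At each shorter word u, draw $g(u)$ independently and uniformly.

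A word z of length $d-1$ becomes *closed* at the end of the cycle in which it is visited for the y-th time. A shorter word u becomes closed when its child $ug(u)$ does. At such a word u, action a pays 0 if $a\ne g(u)$ and $ua$ is closed, and pays 1 otherwise. Thus g always selects an action of largest mean.

**Step 2. The root is unlikely to close.** Fix u with $|u|<d-1$, and condition on all randomness except $g(u)$. Consider the auxiliary game in which u never closes and every action leading to a closed child of u pays 0. Suppose that K children of u close in this game. They close one at a time.

The real game agrees with the auxiliary game until $ug(u)$ closes. So u closes with probability $K/A$, and the i-th of these children closes with probability at least $(A-i+1)/A$. The expected number of closed children is therefore at least

$$\sum_{i=1}^K\frac{A-i+1}A\ge\frac{A+1}2\cdot\frac KA .$$

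Summing level by level, the expected number of closed words of length $d-1$ is at least M times the probability that the root closes. This number never exceeds $n/y\le M/2$. Hence the root stays open with probability at least $1/2$.

**Step 3. The regret.** While the root is open, a cycle that reaches a closed z moves at some point from an open word to a closed child. That move differs from g and loses 1. Let Z count the zero rewards received at words shorter than $d-1$. Then

$$\mathbb EZ+\sum_z\mathbb E\min(N_z,y)\ge n/2 .$$

By (2) and thresholding, the expected regret relative to g is at least

$$\mathbb EZ+\frac{c_*}{20}\sqrt{\frac Ay}\sum_z\mathbb E\min(N_z,y)\ge\frac{c_*n}{40}\sqrt{\frac Ay}\ge c\sqrt{AMn}.$$

Some fixed choice of g and of the means attains this average. □
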